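# Estimation Entropy under Inputs with Bounded Variation: Short Proofs of Divergence for the Integrator and of a Corrected Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sibai and Mitra showed that the estimation entropy of the integrator $\dot x=u$ with slowly varying inputs diverges if the allowed error tends to zero or decays exponentially in time. We obtain both conclusions from one volume comparison, for every positive bound on the rate of variation. We also prove them directly for the original input sets. The same comparison treats their scalar switched example under any minimum dwell time. We then give a short proof of their upper bound for a fixed error, under a one-sided Lipschitz condition that every globally Lipschitz system satisfies with suitable constants. Some correction of that bound is necessary: with the eigenvalue constants they allow, it fails for a linear system.

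## I. Introduction

An estimator that receives finitely many bits per second can track a plant only to limited accuracy. Estimation entropy measures this limitation by counting the functions needed to approximate all trajectories. When the plant has an uncertain input, the first question is: *which accuracy requirements leave this entropy finite?*

The main result of Sibai and Mitra [1] is an answer in two parts. Already for $\dot x=u$, the entropy diverges when the error bound $\varepsilon$ tends to zero or is replaced by $\varepsilon e^{-\alpha t}$ with $\alpha>0$ [1, Theorems 2 and 3]. For fixed $\varepsilon$ and globally Lipschitz dynamics, it is finite, with an explicit bound [1, Proposition 3]. We give short proofs of both parts, the second in corrected form, without using any result of [1].

For the first part, we let the state make excursions that *return* to a reference trajectory. Their heights can be chosen independently, so the sampled trajectories fill a cube. Its volume gives both divergence results whenever the allowed rate of variation $\mu$ is positive (Theorem 1). This needs no comparison of entropy notions and no shrinking switching intervals. The particular input sets of [1] have a direct proof that avoids the auxiliary recurrence and harmonic sums used there (Proposition 1).

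For the second part, we differentiate the largest coordinate of the error and count chains of cells (Theorem 2). The feasibility condition and the bound are those of [1], but we require the constants in them to satisfy Assumption 1. This admits the Lipschitz constants of [1, Proposition 2], and all constants for which the trajectory inequality behind the original proof holds globally. It does not admit all the eigenvalue constants allowed in [1]. **In that generality the proposition is false** (Example 1).

### A. Related Work

Estimation entropy is due to Liberzon and Mitra [2]. The closest precedent for our Lemma 1 is [1, Lemma 4], adapted from Matveev and Savkin [3, Theorem 2.3.17]; see also [4]. That lemma also assumes freely prescribable samples, but it treats only $\varepsilon\to0$ and does not address variation constraints. A second route to the case $\alpha>0$, suggested by a referee, reduces it to the case $\varepsilon\to0$ by restarting at a late time [1, Corollary 1].

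Volume comparisons in the state space are standard [2], [5]. Independent bumps, and the order $\varepsilon^{-1/2}$ they yield, go back to Kolmogorov and Tikhomirov [6]. Our contribution is to combine these ideas so that one inequality handles both error requirements within the input constraints.

The cells in our upper bound are those of [1, Algorithm 1] and [7], and we claim no novelty for them. One-sided Lipschitz conditions in the infinity norm come from contraction theory [8], and matrix measures appear in entropy bounds in [2], [5]. Here they replace the construction of a discrepancy function from Jacobian eigenvalues.

## II. Preliminaries

We write $\|\cdot\|$ for the infinity norm and $B(v,\delta)$ for the closed cube with center $v$ and radius $\delta$. A cube of radius $R>0$ in $\mathbb R^d$ is covered by $\lceil R/\delta\rceil^d$ cubes of radius $\delta$. Logarithms are to base 2, and $M^+=\max\{M,0\}$.

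**Definition 1 (Input classes [1]).** Fix $\mu,\eta\ge0$ and a nonempty compact set $U\subset\mathbb R^m$. The class $\mathcal U^p(\mu,\eta)$ consists of the piecewise continuous, right-continuous signals with $u(0)\in U$ and
$$\|u(t+s)-u(t)\|\le\mu s+\eta\qquad(t,s\ge0).$$
Its subclass $\mathcal U^s(\mu,\eta)$ consists of the signals whose total variation on each $[t,t+s]$ is at most $\mu s+\eta$.

A continuous, piecewise smooth signal with $u(0)\in U$ and $\|\dot u\|\le\mu$ belongs to both classes.

## III. Entropy of Systems with Inputs

Consider the system
$$\dot x=f(x,u),\tag{1}$$
where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is locally Lipschitz. As in [1], the solutions $\xi_{x_0,u}$ are assumed to exist for all $t\ge0$. Fix a nonempty compact set $K\subset\mathbb R^n$ and a set of inputs $\mathcal U$. A trajectory is *admissible* if $x_0\in K$ and $u\in\mathcal U$.

**Definition 2 (Estimation entropy [1]).** A function $z:[0,T]\to\mathbb R^n$ *approximates* a trajectory $\xi$ if $\|z(t)-\xi(t)\|\le\varepsilon e^{-\alpha t}$ on $[0,T]$. Let $s_{\rm est}(T,\varepsilon,\alpha)$ be the least number of functions that together approximate all admissible trajectories. For $\varepsilon>0$ and $\alpha\ge0$, set
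$$h_{\rm est}(\varepsilon,\alpha)=\limsup_{T\to\infty}\frac1T\log s_{\rm est}(T,\varepsilon,\alpha),\qquad h_{\rm est}(\varepsilon)=h_{\rm est}(\varepsilon,0).$$

## IV. Infeasible Error Requirements

### A. A volume bound for both requirements

**Lemma 1.** *Fix a coordinate $i$ and times $t_0,\dots,t_{k-1}\in[0,T]$. Suppose that every point of a box in $\mathbb R^k$ with side lengths $c_0,\dots,c_{k-1}$ equals $(\xi_i(t_0),\dots,\xi_i(t_{k-1}))$ for some admissible trajectory $\xi$. Then*
$$s_{\rm est}(T,\varepsilon,\alpha)\ge\prod_{j=0}^{k-1}\frac{c_j}{2\varepsilon e^{-\alpha t_j}}.$$

*Proof.* The sample vectors of all trajectories approximated by one function lie in a box with side lengths $2\varepsilon e^{-\alpha t_j}$. These boxes must cover the given box. Compare volumes. ∎

We apply the lemma to the scalar system
$$\dot x=u.\tag{2}$$

**Theorem 1.** *Consider (2) with input set $\mathcal U^s(\mu,\eta)$ or $\mathcal U^p(\mu,\eta)$, where $\mu>0$ and $\eta\ge0$. For every $\varepsilon>0$,*
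$$h_{\rm est}(\varepsilon,0)\ge\frac1{2\pi}\sqrt{\frac\mu\varepsilon},\qquad h_{\rm est}(\varepsilon,\alpha)=\infty\quad\text{for all }\alpha>0.$$
*In particular, $\lim_{\varepsilon\to0}h_{\rm est}(\varepsilon,\alpha)=\infty$ for every $\alpha\ge0$.*

*Proof.* Fix $x_0\in K$ and $u_0\in U$, and put $\tau=2\pi\sqrt{\varepsilon/\mu}$. For arbitrary $a_0,a_1,\ldots\in[-2\varepsilon,2\varepsilon]$, let
$$x(t)=x_0+u_0t+a_j\sin^2(\pi t/\tau),\qquad j\tau\le t\le(j+1)\tau.$$
The derivative $u=\dot x$ is continuous, starts at $u_0$, and satisfies $|\dot u|\le4\pi^2\varepsilon/\tau^2=\mu$ on each piece. So $x$ is admissible.

At $t_j=(j+\frac12)\tau$ we have $x(t_j)=x_0+u_0t_j+a_j$. The first $k$ samples therefore fill a cube of side $4\varepsilon$, and Lemma 1 gives
$$s_{\rm est}(k\tau,\varepsilon,\alpha)\ge\prod_{j=0}^{k-1}2e^{\alpha t_j}=2^ke^{\alpha\tau k^2/2}.$$
Take logarithms, divide by $k\tau$, and let $k\to\infty$. ∎

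### B. Staircase inputs

Theorems 2 and 3 of [1] are stated for particular sets of staircase inputs, which serve there to establish divergence under slow variation. We now prove those statements as well. Given times $0=t_0<t_1<\cdots$ and heights $a_j>0$, the staircase inputs are
$$u(t)=\sum_{j:\,t_j\le t}b_ja_j,\qquad b_j\in\{0,1\}.$$

**Proposition 1.** *Consider (2) with the staircase inputs, and let $\varepsilon>0$.*

*(i) If $a_j=\sqrt\varepsilon$ and $t_j=3j\sqrt\varepsilon$, then $h_{\rm est}(\varepsilon,\alpha)\ge1/(3\sqrt\varepsilon)$ for all $\alpha\ge0$.*

*(ii) If $\alpha>0$ and $a_j=t_{j+1}-t_j=\sqrt{2\varepsilon}\,e^{-\alpha t_j/2}$, then $h_{\rm est}(\varepsilon,\alpha)=\infty$.*

*Proof.* Fix the initial state. If two words $b_0\cdots b_{k-1}$ first differ at $j$, their trajectories differ at time $t_{j+1}$ by $a_j(t_{j+1}-t_j)$. In both cases this exceeds $2\varepsilon e^{-\alpha t_{j+1}}$, so no function approximates both. Hence $s_{\rm est}(t_k,\varepsilon,\alpha)\ge2^k$, which proves (i).

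In (ii), $t_k\to\infty$, because bounded times would keep the steps bounded away from zero. The steps therefore tend to zero, and so does their average $t_k/k$. Thus $h_{\rm est}(\varepsilon,\alpha)\ge\lim k/t_k=\infty$. ∎

Every input in (ii) has at most $1+Te^{\alpha T/2}/\sqrt{2\varepsilon}$ switches in $[0,T]$. The restriction to $O(e^{\alpha T})$ switches in [1, Theorem 3] is therefore met automatically.

## V. Entropy Upper Bound

### A. Counting chains of cells

**Assumption 1.** The constants $M_x\in\mathbb R$ and $M_u\ge0$ satisfy
$$2(x_i-x_i')\big(f_i(x,u)-f_i(x',u')\big)\le2M_x\|x-x'\|^2+M_u^2\|u-u'\|^2$$
for all $x,x',u,u'$ and every index $i$ with $|x_i-x_i'|=\|x-x'\|$.

If $f$ has global Lipschitz constants $L_x$ and $L_u$, the left side is at most
$$2\|x-x'\|\big(L_x\|x-x'\|+L_u\|u-u'\|\big)\le(2L_x+1)\|x-x'\|^2+L_u^2\|u-u'\|^2.$$
So any $M_x\ge L_x+\frac12$ and $M_u\ge L_u$ will do. This includes the values $n(nL_x+\frac12)$ and $m\sqrt m\,L_u$ of [1, Proposition 2], and shows that their dimensional factors are unnecessary.

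Given $T_p,\delta_x,\delta_u>0$, define
$$r(t)=\mu t+\eta+\delta_u,\qquad g(t)=\delta_x^2e^{2M_xt}+M_u^2e^{2M_x^+T_p}\int_0^tr(s)^2\,ds.$$
The number $g(T_p)$ is exactly $g_c(\delta_x,\delta_u,T_p)$ of [1].

**Theorem 2.** *Consider (1) with inputs in $\mathcal U^p(\mu,\eta)$. If Assumption 1 holds and $g(T_p)\le\varepsilon^2$, then*
$$h_{\rm est}(\varepsilon)\le\frac1{T_p}\left(n\log\left\lceil\frac\varepsilon{\delta_x}\right\rceil+m\log\left\lceil\frac{\mu T_p+\eta}{\delta_u}+1\right\rceil\right).\tag{3}$$

*Proof.* We may assume $\delta_x\le\varepsilon$, since lowering $\delta_x$ to $\varepsilon$ decreases $g$ and leaves (3) unchanged. Call a set $B(p,\delta_x)\times B(q,\delta_u)$ a *cell*. Its *central trajectory* $\xi_{p,q}$ starts at $p$ and has constant input $q$.

Let $\xi$ be admissible with input $u$, and suppose that $(\xi(t_0),u(t_0))$ lies in this cell. Then $\|u(t_0+t)-q\|\le r(t)$. Put $y(t)=\xi(t_0+t)-\xi_{p,q}(t)$ and $V=\|y\|^2$, both locally Lipschitz. If coordinate $i$ attains $\|y(t)\|$, then $V-y_i^2$ has a minimum at $t$. Hence, for almost every $t$,
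$$\dot V=2y_i\dot y_i\le2M_xV+M_u^2r^2.$$
Multiplying by $e^{-2M_xt}$ and integrating gives $V\le g$ on $[0,T_p]$. The function $g$ is convex and is at most $\varepsilon^2$ at both endpoints. Thus $\|y\|\le\varepsilon$ on $[0,T_p]$.

At time $t_0+T_p$, the pair $(\xi,u)$ therefore lies in
$$B(\xi_{p,q}(T_p),\varepsilon)\times B(q,r(T_p)).$$
This set depends only on the cell. Cover it by $Q=\lceil\varepsilon/\delta_x\rceil^n\lceil r(T_p)/\delta_u\rceil^m$ cells, and call them the *successors* of the cell.

Now cover $K\times U$ by finitely many cells, say $N$. At times $0,T_p,\dots,(k-1)T_p$, every admissible pair $(\xi,u)$ follows one of at most $NQ^{k-1}$ chains of successive cells. The concatenated central trajectories of that chain approximate $\xi$ on $[0,kT_p]$. Taking $k=\lceil T/T_p\rceil$ gives $s_{\rm est}(T,\varepsilon,0)\le NQ^{T/T_p}$, which implies (3). ∎

A sensor that samples the state and input can transmit the initial cell and then each successor's index. So the right side of (3) is also an achievable bit rate.

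### B. The choice of constants

Let $J_x$ and $J_u$ be the Jacobians of $f$. Proposition 3 of [1] allows any global upper bounds $M_x$ and $M_u$ on
$$G_x=n\left(\sup\lambda_{\max}\Big(\frac{J_x+J_x^{\mathsf T}}2\Big)+\frac12\right),\qquad G_u=\sqrt m\,\sup\|J_u\|,$$
where the matrix norm is the induced infinity norm. Its proof uses these constants only through the inequality
$$\|\xi_{x,u}(t)-\xi_{x',u'}(t)\|^2\le e^{2M_xt}\|x-x'\|^2+M_u^2e^{2M_x^+t}\int_0^t\|u(s)-u'(s)\|^2ds.\tag{4}$$

If (4) holds for all initial states and constant inputs, then Assumption 1 holds. To see this, keep on the left only a coordinate that attains $\|x-x'\|$. The two sides then agree at $t=0$, and comparing their right derivatives gives the assumption. Theorem 2 thus covers all constants for which (4) is globally valid.

However, $G_x$ and $G_u$ need not satisfy (4). The proof of [1, Lemma 8] transfers a differential inequality from the Euclidean norm to the infinity norm, and equivalence of norms does not justify that step. For instance, the rotation $\dot x_1=3x_2$, $\dot x_2=-3x_1$ has $G_x=1$ and carries $(1,1)$ to $(\sqrt2,0)$ in time $\pi/12$. Inequality (4) would give $2\le e^{\pi/6}$, which is false. The entropy bound itself can also fail.

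**Example 1 (Failure of (3) with the eigenvalue constants).** Let $d$ be a positive integer, $n=d^2+1$ and $m=1$. Take $K=\{0\}$, $U=\{0\}$, $\mu=1$, $\eta=0$, and
$$\dot x_i=-2x_i+u\quad(i<n),\qquad\dot x_n=-2x_n+\frac2d\sum_{i<n}x_i.$$
Here $J_x=-2I+e_nw^{\mathsf T}$, where $w\perp e_n$ and $\|w\|_2=2$. The largest eigenvalue of its symmetric part is $-1$, so $G_x=-n/2$. Also $G_u=1$.

Choose $M_x=G_x$, $M_u=G_u$, $\varepsilon=\delta_x=2$ and $T_p=\delta_u=1$. Then $g(T_p)=4e^{-n}+\frac73<4$, and (3) would give $h_{\rm est}(2)\le1$ for every $d$.

Write $D$ for differentiation in time. Fix a smooth function $\varphi$ supported in $(0,1)$, with $c=\varphi(\frac12)>0$, scaled so that $|D(D+2)^2\varphi|\le2$. For arbitrary $a_j\in[0,1]$, put $\psi(t)=\sum_{j\ge0}a_j\varphi(t-j)$. Then
$$x_n=d\,\psi,\qquad x_i=\tfrac12(D+2)\psi\quad(i<n),\qquad u=\tfrac12(D+2)^2\psi$$
solves the system with $x(0)=0$, $u(0)=0$ and $|\dot u|\le1$. The first $k$ samples $x_n(j+\frac12)$ fill $[0,cd]^k$. By Lemma 1, $h_{\rm est}(2)\ge\log(cd/4)$, which exceeds 1 once $d>8/c$.

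This example has $M_x<0$ and $\delta_x\ge\varepsilon$, as does the last computation in [1, Example 4]. We do not determine whether (3) holds with the eigenvalue constants under the extra restriction $\delta_x<\varepsilon$.

## VI. Switched Systems

Lemma 1 also gives the divergence result for switched systems in [1, Theorem 5 and Lemma 14]. The error tolerance used there never exceeds $\varepsilon$, so it suffices to treat the constant tolerance $\varepsilon$.

**Theorem 3.** *Let $a>b>0$ and $T_d>0$, and suppose that $K\subset\mathbb R$ contains a point $x_0\ne0$. Consider $\dot x=\sigma x$, where $\sigma$ ranges over the $\{a,b\}$-valued signals with minimum dwell time $T_d$. Then $h_{\rm est}(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*Proof.* Put $t_j=(3j+2)T_d$ and choose arbitrary $\theta_j\in[0,T_d]$. Let $\sigma=a$ on the intervals $[t_j-\theta_j,\,t_j-\theta_j+T_d)$ and $\sigma=b$ elsewhere. These intervals, and the gaps before them, have length at least $T_d$. So $\sigma$ respects the dwell time, and
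$$x(t_j)=x_0\exp\big(bt_j+(a-b)(jT_d+\theta_j)\big).$$
This sample depends on $\theta_j$ alone. It sweeps an interval of length at least $ce^{bt_j}$, where $c=|x_0|(e^{(a-b)T_d}-1)$. Lemma 1 gives
$$s_{\rm est}(3kT_d,\varepsilon,0)\ge\left(\frac c{2\varepsilon}\right)^ke^{3bT_dk^2/2}.$$
Take logarithms, divide by $3kT_d$, and let $k\to\infty$. ∎

## VII. Conclusion

The integrator with $\mu>0$ and the scalar switched example diverge for the same reason: admissible inputs can set a sequence of state samples independently, so the samples fill a box. The upper bound follows from counting chains of cells, provided its constants satisfy Assumption 1. Example 1 shows that the eigenvalue constants of [1] cannot replace that assumption in general.
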